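# Jumps and the range of moment convergence for volatility estimators

Claude

*Autonomous unpublished manuscript*

*Summary.* We study estimation of a volatility parameter from $n$ high frequency observations on a fixed time interval, in the presence of finitely many jumps. Inatsugu and Yoshida proved convergence of moments when the number $N$ of jumps and the reciprocal of the key index $\chi_0$ have moments of every order. We determine how far these two conditions can be relaxed. Put $\chi=\chi_0\wedge1$ and $\Lambda=\{N+\log(e/\chi)\}/\chi$. For smooth, bounded and uniformly elliptic coefficients, $E[\Lambda^{p/2}]<\infty$ implies convergence of the $p$-th moment of a modified global filter estimator. For coefficients of polynomial growth, any higher moment of $\Lambda$ suffices. Conversely, if a monotone function of $(N,\chi)$ dominates no positive multiple of $\Lambda^{p/2}$, then it is integrable in a model where every estimator has unbounded normalized $p$-th moment at all parameter values but at most one. We also show that compound Poisson jumps can destroy the non-degeneracy of $\chi_0$. In a class of examples with an exogenous covariate, the minimax mean squared error is of exact order $n^{-1}\log n$.

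## 1 Introduction

Let $Y$ be an $\mathsf m$-dimensional process and $X$ a $\mathsf d$-dimensional covariate on a stochastic basis $(\Omega,\mathcal F,\mathbf F,P)$, $\mathbf F=(\mathcal F_t)_{t\in[0,1]}$, given by
$$
\begin{aligned}
Y_t&=Y_0+\int_0^tb_s\,ds+\int_0^t\sigma(X_s,\theta)\,dw_s+J_t,\\
X_t&=\widetilde X_t+J^X_t,\qquad \widetilde X_t=X_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde a_s\,d\tilde w_s .
\end{aligned}\tag{1.1}
$$
The $\mathbf F$-Wiener processes $w$ and $\tilde w$ may be correlated, and $X=Y$ is allowed. The processes $J$ and $J^X$ are the sums of the jumps of $Y$ and $X$, and $N$ is the number of times at which $(X,Y)$ jumps. The true value $\theta^*$ lies in a bounded convex open set $\Theta\subset\mathbb R^{\mathsf d_0}$. The data are $(X_{t_j},Y_{t_j})_{0\le j\le n}$, where $t_j=j/n$.

Write $S=\sigma\sigma^\star$ and
$$
K(x,\theta)=\frac12\Big\{\mathrm{Tr}\big(S(x,\theta)^{-1}S(x,\theta^*)-I\big)+\log\frac{\det S(x,\theta)}{\det S(x,\theta^*)}\Big\}.
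$$
The key index and the information matrix are
$$
\chi_0=\inf_{\theta\ne\theta^*}\frac{\int_0^1K(X_t,\theta)\,dt}{|\theta-\theta^*|^2},\qquad
\Gamma=\int_0^1\partial_\theta^2K(X_t,\theta^*)\,dt .
$$
Both are random, and $\Gamma\ge2\chi_0I$.

Without jumps, Genon-Catalot and Jacod [6] proved asymptotic mixed normality of the quasi-maximum likelihood estimator (QMLE). Uchida and Yoshida [14] obtained convergence of moments by the quasi-likelihood analysis of Yoshida [15], and gave criteria for non-degeneracy of $\chi_0$. Inatsugu and Yoshida [8] treated jumps by a global filter, which deletes the increments of highest rank. Their Theorem 3.13 gives convergence of all moments of the normalized error to those of $\Gamma^{-1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of $\mathcal F$. It assumes
$$
N\in L^{\infty-},\qquad \chi_0^{-1}\in L^{\infty-},\tag{1.2}
$$
where $L^{\infty-}=\bigcap_{s>1}L^s$. These are Conditions [F1](iv) and [F3] of [8]. Eguchi and Masuda [4] later obtained mixed normality with bounded weights in place of a filter. The abstract theory in [15, 16] also has versions of finite order. For the $p$-th moment, Condition [S2] of [16] asks for more than $p$ moments of $\chi_0^{-1}$.

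This article shows that the two conditions in (1.2) should be replaced by a condition on a single variable. Define
$$
\Lambda(k,y)=\frac{k+\log(e/y)}{y},\qquad \chi=\chi_0\wedge1,\qquad \Lambda=\Lambda(N,\chi).
$$
For smooth, bounded and uniformly elliptic coefficients, we construct an estimator whose $p$-th moment converges whenever $E[\Lambda^{p/2}]<\infty$. We then prove that no weaker monotone integrability condition on $(N,\chi)$ can guarantee this, whichever estimator is used. The lower bound is a statement about the class of models. It does not say that the condition is necessary in each individual model.

The two terms of $\Lambda$ have different origins. If the information on $\theta$ is concentrated in a period of length $\chi$, then $N$ jumps can spoil every increment in that period as long as $n\le N/\chi$. The logarithm is present even without jumps, when the covariate reacts to the past of $Y$. In particular, the limit $\Gamma^{-1/2}\zeta$ can have finite variance while no estimator has mean squared error $O(n^{-1})$ at two distinct parameter values.

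Conditions of finite order are needed for ordinary jump-diffusions. Remark 2.12 of [8] suggests, without details, that the criteria of [14] for [F3] extend to finitely many jumps by an argument before the first jump. We show that non-degeneracy before the first jump does not imply [F3]. For example, let $S(x,\theta)=1+\theta/(1+e^{-x})$, and let $X=Y$ have compound Poisson jumps with a two-sided exponential law whose left tail has rate $\alpha$. Then the limit has a finite $p$-th moment exactly when $p<2+\alpha$. The theorems of [8] are not affected, since they assume [F3] or its localized form.

Several ideas come from earlier work. A logarithmic price for adaptive designs is familiar from Lai and Wei [11] and de la Peña, Klass and Lai [3]. Shin, Ramdas and Rinaldo [13] bound the risk of adaptively sampled means by a logarithmically discounted sample size, and Khamaru et al. [10] give minimax lower bounds for adaptive linear regression. The principle that $N$ outliers should cost only $N/n$ in a squared Hellinger type loss is that of Baraud, Birgé and Sart [2]. Our example for the logarithm is a volatility version of Fisher's circle model [5].

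Section 2 defines the estimator and proves the upper bound. Section 3 proves the lower bound, and shows that the QMLE of [8] does not attain it. Section 4 treats jump-diffusion covariates, and Section 5 lists open questions.

## 2 Global filter with an anchor

### 2.1 Assumptions

**[G1]**

(i) The derivatives $\partial_x^i\partial_\theta^l\sigma$ ($0\le i\le2$, $0\le l\le3$) are continuous on $\mathbb R^{\mathsf d}\times\bar\Theta$ and of polynomial growth in $x$, uniformly in $\theta$. The matrix $S(x,\theta)$ is positive definite.

(ii) The processes $b,\tilde b$ are càdlàg and adapted, and $\tilde a$ is progressively measurable. For every $s>1$, the variables $X_t$, $b_t$, $\tilde b_t$, $\tilde a_t$ and $\sup_\theta|S(X_t,\theta)^{-1}|$ are bounded in $L^s$ uniformly in $t$.

(iii) $N<\infty$ and $\chi_0>0$ a.s.

Parts (i) and (ii) are regularity conditions of the kind used in [8]. No condition is put on the sizes of the jumps of $Y$ or on their dependence on $w$. For the exact endpoint we add the following.

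**[G2]** The functions $S^{-1}$ and $\partial_x^i\partial_\theta^l\sigma$ ($0\le i\le2$, $0\le l\le3$), and the processes $b,\tilde b,\tilde a$, are bounded by a constant.

### 2.2 The anchored quasi-maximum likelihood estimator

Let $Z_j=\sqrt n\,(Y_{t_j}-Y_{t_{j-1}})$ and $S_j(\theta)=S(X_{t_{j-1}},\theta)$. Let $\mathcal E=\{e_i+e_l;\ 1\le i\le l\le\mathsf m\}$, where $(e_i)$ is the standard basis, and let $\mathsf v=\#\mathcal E$. Put
$$
F(z)=\big(e^{-(v\cdot z)^2/2}\big)_{v\in\mathcal E},\qquad
\mu(S)=\big((1+v^\star Sv)^{-1/2}\big)_{v\in\mathcal E}.
$$
Then $\mu(S)$ is the mean of $F$ under $N(0,S)$. The *anchor* $\tilde\theta_n$ is a measurable minimizer over $\bar\Theta$ of
$$
\sum_{j=1}^n\big|F(Z_j)-\mu(S_j(\theta))\big|^2 .
$$

Fix $\delta\in(0,1/2)$. Let $\mathcal K_n$ be the set of indices left after deleting the $\lfloor n^\delta\rfloor$ largest of the $|Z_j|$, with ties broken by index. Denote the density of $N(0,S)$ by $\phi(\cdot\,;S)$, and set
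$$
\mathbb H_n(\theta)=\sum_{j\in\mathcal K_n}\log\phi\big(Z_j;S_j(\theta)\big).
$$
This is essentially the moving threshold quasi-log likelihood of [8], without its cap on large increments. The *anchored QMLE* $\check\theta_n$ is a measurable maximizer of $\mathbb H_n$ over
$$
\big\{\theta\in\bar\Theta;\ \sqrt n\,|\theta-\tilde\theta_n|\le\sqrt{\log n}\big\}.
$$
It does not depend on the order of the moment under study. Write $\tilde u_n=\sqrt n(\tilde\theta_n-\theta^*)$ and $\check u_n=\sqrt n(\check\theta_n-\theta^*)$.

### 2.3 Tail inequality and convergence of moments

The first theorem requires no integrability of $N$ or of $\chi_0^{-1}$.

**Theorem 2.1.** *Suppose [G1]. For every $\epsilon\in(0,1)$ and $L>0$ there is a constant $C$ such that*
$$
P\big[|\check u_n|>r\big]\le P\big[C\Lambda\ge r^{2-\epsilon}\big]+Cr^{-L}\qquad(r\ge1,\ n\in\mathbb N).\tag{2.1}
$$
*If [G2] also holds, then (2.1) is valid with $\epsilon=0$. The same assertions hold for $\tilde u_n$.*

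**Theorem 2.2.** *Under [G1], $\check u_n$ converges $\mathcal F$-stably to $\Gamma^{-1/2}\zeta$. Let $p>0$, and suppose in addition one of the following:*

*(a) $E[\Lambda^q]<\infty$ for some $q>p/2$;*

*(b) [G2] holds and $E[\Lambda^{p/2}]<\infty$.*

*Then $E[f(\check u_n)\Phi]\to E[f(\Gamma^{-1/2}\zeta)\Phi]$ for every bounded $\mathcal F$-measurable $\Phi$ and every continuous $f$ with $|f(u)|\le C(1+|u|^p)$.*

Under (1.2), condition (a) holds for every $p$.

### 2.4 Proof of Theorem 2.1

Throughout, $u=\sqrt n(\theta-\theta^*)$, and the constants $c,C>0$ do not depend on $n$, $r$ or $\theta$. Put
$$
a(x,\theta)=\mu(S(x,\theta))-\mu(S(x,\theta^*)),\qquad
l(x,\theta,z)=\log\frac{\phi(z;S(x,\theta))}{\phi(z;S(x,\theta^*))},
$$
$$
Q(x)=c_1\Big\{1+\sup_\theta\Big(|S^{-1}|+\sum_{i=0}^3|\partial_\theta^iS|\Big)(x,\theta)\Big\}^{c_1}.
$$
For $S=S(x,\theta)$ and $S_*=S(x,\theta^*)$, the mean value theorem gives $|S-S_*|\le C(1+|S|+|S_*|)^{3/2}|a|$. Also $K\le\frac12\mathrm{Tr}\{(S^{-1}-S_*^{-1})(S_*-S)\}$, the right-hand side being the symmetrized divergence. Hence, for a large constant $c_1\geq 1$,
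$$
\begin{gathered}
K\le Q\min\{|a|^2,|\theta-\theta^*|^2\},\qquad |S^{-1}-S_*^{-1}|\le Q|a|,\\
|\partial_\theta a|\le Q,\qquad |\partial_\theta^il|\le Q(1+|z|^2)\quad(i=1,2,3).
\end{gathered}\tag{2.2}
$$
The variables $Q(X_t)$ are bounded in every $L^s$. We write $a_j(\theta)$, $l_j(\theta,z)$ and $Q_j$ for the values at $x=X_{t_{j-1}}$, and $\sigma_j=\sigma(X_{t_{j-1}},\theta^*)$.

On $I_j=(t_{j-1},t_j]$ let $X^j_t=X_{t_{j-1}}+\widetilde X_t-\widetilde X_{t_{j-1}}$. Define
$$
Z_j^\circ=\sqrt n\,\sigma_j(w_{t_j}-w_{t_{j-1}}),\qquad
R_j=\sqrt n\int_{I_j}b_t\,dt+\sqrt n\int_{I_j}\{\sigma(X^j_t,\theta^*)-\sigma_j\}\,dw_t .
$$
Call $j$ *clean* if $(X,Y)$ has no jump in $I_j$. At most $N$ indices are not clean. For a clean $j$, we have $X=X^j$ on $I_j$ and $Z_j=Z_j^\circ+R_j$ a.s.

The discretization error is measured by $D_n=\sum_jd_j$, where
$$
d_j=n\int_{I_j}\sup_\theta|S(X^j_t,\theta)-S_j(\theta)|^2dt+Q_j^2|R_j|^2\big(1+|Z_j^\circ|+|R_j|\big)^2 .
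$$
The Burkholder–Davis–Gundy inequality gives, for every $s>1$,
$$
\|Z_j^\circ\|_s+\sqrt n\,\|R_j\|_s+n\|d_j\|_s\le C_s,\qquad\text{and so}\qquad\|D_n\|_s\le C_s.\tag{2.3}
$$
Under [G2] the same computation gives $E[d_j|\mathcal F_{t_{j-1}}]\le C/n$. The martingale $\sum_j(d_j-E[d_j|\mathcal F_{t_{j-1}}])$ is $O(n^{-1/2})$ in every $L^s$. Thus under [G2] there is a constant $B_0\ge1$ such that
$$
Q\le B_0,\qquad P[D_n>B_0]=O(n^{-L})\quad\text{for every }L.\tag{2.4}
$$

Let
$$
\mathbb A_n(\theta)=\sum_{j=1}^n|a_j(\theta)|^2 .
$$
We bound the estimation error in terms of $\mathbb A_n$, and use $\chi_0$ only through the following lemma.

**Lemma 2.3.** *For all $B\ge1$ and $\theta\in\bar\Theta$,*
$$
\chi_0|u|^2\le CB\{\mathbb A_n(\theta)+N+D_n\}+|u|^2\int_0^1Q(X_t)1_{\{Q(X_t)>B\}}dt .
$$

*Proof.* We have $\chi_0|u|^2\le n\int_0^1K(X_t,\theta)dt$. By (2.2), $K\le B|a|^2+Q1_{\{Q>B\}}|\theta-\theta^*|^2$. Since $\mu$ is Lipschitz, $n\int_{I_j}|a(X_t,\theta)|^2dt\le2|a_j(\theta)|^2+Cd_j$ for a clean $j$. For any other $j$ this quantity is at most $\mathsf v$. ∎

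**Lemma 2.4.** *Let $\mathbb L_n$ be a $C^1$ random field on the closure of $\mathbb U_n=\sqrt n(\Theta-\theta^*)$, and let $s=\mathsf d_0+1$. Suppose that $E[e^{\mathbb L_n(u)}]\le1$ and $\|\partial_u\mathbb L_n(u)\|_{2s}\le C(1+|u|)$. Then there are variables $\xi_n\ge0$ with $\sup_nE[e^{\xi_n}]<\infty$ such that*
$$
\mathbb L_n(u)\le C\{\xi_n+\log(e+|u|)\}\qquad\text{for all }u.
$$

*Proof.* Let $\psi(u)=(1+|u|^2)^{-1}\exp\{\mathbb L_n(u)/(2s)\}$. Then $|\partial_u\psi|\le\psi\,(1+|\partial_u\mathbb L_n|)$. By the Cauchy–Schwarz inequality,
$$
E\big[\psi(u)^s+|\partial_u\psi(u)|^s\big]\le C(1+|u|)^{-s},
$$
which is integrable on $\mathbb R^{\mathsf d_0}$. The sets $\mathbb U_n$ satisfy the cone condition with a common cone. So the Sobolev embedding $W^{1,s}(\mathbb U_n)\subset L^\infty(\mathbb U_n)$ holds with a constant independent of $n$ ([1], Theorem 4.12). Hence $E[\sup_u\psi^s]\le C$, and we take $\xi_n=\log(1\vee\sup_u\psi^s)$. ∎

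Choose $\eta>0$ with $\delta+3\eta<1/2$, and $n_0$ such that $\log n<\lfloor n^\delta\rfloor$ for $n\ge n_0$. By (2.3), the event
$$
\Omega_n=\Big\{\max_j\big(Q_j+|Z_j^\circ|+|R_j|\big)\le n^\eta\Big\}
$$
satisfies $P[\Omega_n^c]=O(n^{-L})$ for every $L$.

**Lemma 2.5.** *Let $n\ge n_0$. On $\Omega_n\cap\{N\le\log n\}$, for all $\theta$,*
$$
\Big|\mathbb H_n(\theta)-\mathbb H_n(\theta^*)-\sum_{j=1}^nl_j(\theta,Z_j^\circ+R_j)\Big|\le6n^{\delta+3\eta-1/2}|u| .
$$

*Proof.* More than $N$ indices are deleted, so one of them is clean. Therefore $|Z_j|\le n^\eta$ for all $j\in\mathcal K_n$. The terms with a clean index in $\mathcal K_n$ cancel. At most $n^\delta+2N\le3n^\delta$ terms remain, and by (2.2) each is at most $2n^{3\eta-1/2}|u|$ in absolute value. ∎

**Lemma 2.6.** *There are variables $\xi_n\ge0$ with $\sup_nE[e^{\xi_n}]<\infty$ such that*
$$
\mathbb A_n(\theta)\le C\{N+D_n+\xi_n+\log(e+|u|)\}\tag{2.5}
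$$
*holds at $\theta=\tilde\theta_n$. For $n\ge n_0$, it also holds at $\theta=\check\theta_n$ on the event $\Omega_n\cap\{N\le\log n\}\cap\{|\tilde u_n|\le\sqrt{\log n}\}$.*

*Proof.* Put $\varepsilon_j=F(Z_j^\circ)-\mu(S_j(\theta^*))$ and $\mathbb M_n(\theta)=\sum_ja_j(\theta)\cdot\varepsilon_j$. Consider the fields
$$
\mathbb L_n^{(1)}=\frac1{\mathsf v}\Big(\mathbb M_n-\frac18\mathbb A_n\Big),\qquad
\mathbb L_n^{(2)}=\frac12\sum_jl_j(\theta,Z_j^\circ)+\frac1{2\mathsf v}\mathbb A_n .
$$
We check that Lemma 2.4 applies to both.

Given $\mathcal F_{t_{j-1}}$, the variable $a_j\cdot\varepsilon_j$ is centered and lies in an interval of length at most $\sqrt{\mathsf v}\,|a_j|$. Hoeffding's lemma and successive conditioning give $E[e^{\mathbb L_n^{(1)}}]\le1$.

Let $\tau_j$ be the total variation distance between $N(0,S_j(\theta))$ and $N(0,S_j(\theta^*))$. The coordinates of $F$ lie in $[0,1]$, so $|a_j|^2\le\mathsf v\tau_j^2$. The Hellinger affinity of the two laws satisfies
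$$
E\big[e^{l_j(\theta,Z_j^\circ)/2}\,\big|\,\mathcal F_{t_{j-1}}\big]\le(1-\tau_j^2)^{1/2}\le e^{-|a_j|^2/(2\mathsf v)} .
$$
Thus $E[e^{\mathbb L_n^{(2)}}]\le1$.

The martingale sums $\partial_u\mathbb M_n$ and $\Delta_n^\circ=n^{-1/2}\sum_j\partial_\theta l_j(\theta^*,Z_j^\circ)$ are bounded in every $L^s$ by Burkholder's inequality. By (2.2),
$$
|\partial_u\mathbb A_n|\le\frac{2|u|}n\sum_jQ_j^2,\qquad
\Big|\partial_u\sum_jl_j(\theta,Z_j^\circ)\Big|\le|\Delta_n^\circ|+\frac{|u|}n\sum_jQ_j(1+|Z_j^\circ|^2).
$$
So Lemma 2.4 applies. Let $\xi_n$ be the larger of the two variables it provides.

The function $F$ is bounded and Lipschitz, so $\sum_j|F(Z_j)-F(Z_j^\circ)|^2\le C(N+D_n)$. Comparing the least squares criterion at $\tilde\theta_n$ and at $\theta^*$, we find
$$
\mathbb A_n(\tilde\theta_n)\le2\mathbb M_n(\tilde\theta_n)+2\sum_ja_j(\tilde\theta_n)\cdot\{F(Z_j)-F(Z_j^\circ)\}.
$$
The last term is at most $\frac12\mathbb A_n(\tilde\theta_n)+C(N+D_n)$. Hence
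$$
\mathbb A_n(\tilde\theta_n)\le4\mathbb M_n(\tilde\theta_n)+C(N+D_n).\tag{2.6}
$$
Since $4\mathbb M_n=4\mathsf v\mathbb L_n^{(1)}+\frac12\mathbb A_n$, this proves (2.5) at $\tilde\theta_n$.

On the event in the statement, $\theta^*$ belongs to the search region and $|\check u_n|\le2\sqrt{\log n}$. By (2.2),
$$
\sum_j\big|l_j(\theta,Z_j^\circ+R_j)-l_j(\theta,Z_j^\circ)\big|\le\sum_jQ_j|a_j||R_j|(|Z_j^\circ|+|R_j|)\le\sqrt{\mathbb A_n(\theta)D_n}.
$$
Lemma 2.5 now gives, with all fields evaluated at $\check\theta_n$,
$$
0\le\mathbb H_n(\check\theta_n)-\mathbb H_n(\theta^*)\le2\mathbb L_n^{(2)}-\mathsf v^{-1}\mathbb A_n+\sqrt{\mathbb A_nD_n}+C .
$$
This proves (2.5) at $\check\theta_n$. ∎

*Proof of Theorem 2.1.* We may assume $r\le\sqrt n\,\mathrm{diam}\,\Theta$, since otherwise the left-hand side of (2.1) is zero. After enlarging $C$, we may then assume $n\ge n_0$. Take $B=r^{\epsilon/4}$ in general, and $B=B_0$ under [G2]. By Markov's inequality, (2.3) and (2.4), the event
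$$
\Omega_n\cap\{D_n\le B\}\cap\Big\{\int_0^1Q(X_t)1_{\{Q(X_t)>B\}}dt\le r^{-2}\Big\}\cap\{\xi_n\le L\log(e+r)\}
$$
has probability at least $1-Cr^{-L}$. It suffices to show that, on this event, $|\check u_n|\vee|\tilde u_n|>r$ implies
$$
r^2\le CB^4\Lambda.\tag{2.7}
$$
If $\chi<2r^{-2}$ or $N>r^2/4$, then (2.7) is immediate. Assume that neither holds.

If $|\tilde u_n|>r/2$, take $\theta=\tilde\theta_n$. Otherwise $|\check u_n|>r$, and so $\sqrt{\log n}\ge|\check u_n-\tilde u_n|>r/2$. Then $|\tilde u_n|\le\sqrt{\log n}$ and $N\le\log n$, and we take $\theta=\check\theta_n$. In both cases $|u|>r/2$, (2.5) holds, and $\xi_n\le2L\log(e+|u|)$. Since $r^{-2}\le\chi/2$, Lemma 2.3 yields
$$
\chi|u|^2\le B'\{N+\log(e+|u|)\},\qquad B'=CB^2\ge1 .
$$
Put $z=\sqrt\chi\,|u|$. Then $\log(e+|u|)\le z+\log(e/\chi)$, so $z^2\le B'(\chi\Lambda+z)$. Since $\chi\Lambda\ge1$, it follows that
$$
z^2\le2B'\chi\Lambda+B'^2\le3B'^2\chi\Lambda .
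$$
Thus $r^2/4\le|u|^2\le3B'^2\Lambda$, which is (2.7). ∎

### 2.5 Proof of Theorem 2.2

Let $\Delta_n=n^{-1/2}\sum_j\partial_\theta l_j(\theta^*,Z_j^\circ+R_j)$. By (2.3), the martingale law of large numbers and convergence of Riemann sums,
$$
-n^{-1}\sum_j\partial_\theta^2l_j(\theta^*,Z_j^\circ+R_j)\to\Gamma\quad\text{in probability.}
$$
Lemma 2.5, (2.2) and Taylor's formula then give, uniformly on compact sets of $u$,
$$
\mathbb H_n(\theta^*+n^{-1/2}u)-\mathbb H_n(\theta^*)=\Delta_n\cdot u-\tfrac12u^\star\Gamma u+o_p(1).\tag{2.8}
$$

With the symmetric bilinear forms $f_j=\frac12(S^{-1}\partial_\theta S\,S^{-1})(X_{t_{j-1}},\theta^*)$, we have
$$
\Delta_n-\Delta_n^\circ=n^{-1/2}\sum_j\big\{2f_j[Z_j^\circ,R_j]+f_j[R_j,R_j]\big\}.
$$
By (2.3), the quadratic terms and the conditionally centered cross terms contribute $O_p(n^{-1/2})$. The conditional means are determined by
$$
\begin{aligned}
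E[Z_j^\circ R_j^\star|\mathcal F_{t_{j-1}}]
={}&\sqrt n\,E\Big[Z_j^\circ\int_{I_j}(b_t-b_{t_{j-1}})^\star dt\,\Big|\,\mathcal F_{t_{j-1}}\Big]\\
&+n\sigma_j\int_{I_j}E\big[\sigma(X^j_t,\theta^*)-\sigma_j\,\big|\,\mathcal F_{t_{j-1}}\big]^\star dt .
\end{aligned}
$$
The second term is $O(n^{-1})$ in every $L^s$ by Itô's formula. The total contribution of the first is bounded in $L^1$ by $C\int_0^1\|b_t-b_{\lfloor nt\rfloor/n}\|_4\,dt$. This tends to zero because $b$ is càdlàg and bounded in $L^8$. Hence $\Delta_n-\Delta_n^\circ\to0$ in probability.

The summands of $\Delta_n^\circ$ are martingale differences satisfying Lyapunov's condition. Their conditional covariances, summed up to time $t$, converge to $\int_0^t\partial_\theta^2K(X_s,\theta^*)ds$. They are even functions of the increments of $w$ and are stochastic integrals against $w$. So they are conditionally uncorrelated with the increments of $w$ and of every bounded martingale orthogonal to $w$. These are the hypotheses of the stable central limit theorem [9, Theorem IX.7.28], which gives $\Delta_n^\circ\to\Gamma^{1/2}\zeta$ stably.

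Since $\Lambda<\infty$ a.s., Theorem 2.1 shows that $\tilde u_n$ and $\check u_n$ are tight. So is $v_n=\Gamma^{-1}\Delta_n$. Thus $\theta^*+n^{-1/2}v_n$ lies in the search region with probability tending to one. By (2.8), $(\check u_n-v_n)^\star\Gamma(\check u_n-v_n)\le o_p(1)$, and stable convergence follows.

Under (a), choose $\epsilon$ with $(2-\epsilon)q>p$. Under (b), take $\epsilon=0$. In either case the right-hand side of (2.1) does not depend on $n$ and is integrable against $r^{p-1}dr$ on $[1,\infty)$ when $L>p$. Therefore $|\check u_n|^p$ is uniformly integrable, which completes the proof. ∎

## 3 Lower bound for arbitrary estimators

### 3.1 Optimality of the integrability condition

By a *family* we mean a model (1.1) for each $\theta\in\Theta$, in which $X$ and $J$ are generated from the past of $Y$ and from external randomness by a rule that does not involve $\theta$. Estimators may use this rule. Under $P_\theta$, the variables $\chi$ and $\Gamma$ are computed with $\theta^*=\theta$.

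**Theorem 3.1.** *Let $p>0$. Let $\Psi:\mathbb Z_+\times(0,1]\to[1,\infty)$ be nondecreasing in the first argument and nonincreasing in the second. Suppose that*
$$
\inf_{k,y}\frac{\Psi(k,y)}{\Lambda(k,y)^{p/2}}=0.\tag{3.1}
$$
*Then there is a family with $\mathsf m=2$ and $\mathsf d=\mathsf d_0=1$, satisfying [G1] and [G2] at every $\theta$, with the following properties.*

*(a) $\sup_{\theta\in\Theta}E_\theta[\Psi(N,\chi)]<\infty$.*

*(b) For every sequence of estimators $\hat\theta_n$,*
$$
\limsup_{n\to\infty}E_\theta\big[|\sqrt n(\hat\theta_n-\theta)|^p\big]=\infty
$$
*for all $\theta\in\Theta$ with at most one exception.*

*If the infimum in (3.1) restricted to $k=0$ is zero, the family can be taken without jumps.*

One exception must be allowed because of constant estimators. If (3.1) fails, then $\Psi\ge c\Lambda^{p/2}$ and Theorem 2.2 applies. So, under [G1] and [G2], the condition $E[\Psi(N,\chi)]<\infty$ guarantees an estimator with bounded normalized $p$-th moment if and only if $\Psi\ge c\Lambda^{p/2}$ for some $c>0$.

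**Corollary 3.2.** *(i) Let $q_1,q_2\in(0,\infty)$. Under [G1] and [G2], the condition $E[N^{q_1}+\chi^{-q_2}]<\infty$ implies convergence of the $p$-th moment of $\check u_n$ if*
$$
\frac1{q_1}+\frac1{q_2}\le\frac2p .
$$
*If this inequality fails, some family satisfies the condition and has property (b) of Theorem 3.1.*

*(ii) There is a family without jumps such that $\sup_\theta E_\theta[\Gamma^{-1}]<\infty$ and property (b) holds with $p=2$.*

*Proof.* If the inequality in (i) holds, then $(N/\chi)^{p/2}$ is integrable by Hölder's inequality. The logarithmic term is handled by $q_2>p/2$. If it fails, then $\Psi(k,y)=k^{q_1}+y^{-q_2}$ satisfies (3.1) along $y=k^{-q_1/q_2}$. For (ii), take $\Psi(k,y)=1/y$ and use $\Gamma\ge2\chi$. ∎

### 3.2 Proof of Theorem 3.1

Take $\Theta=(0,1/10)$, $Y_0=0$, $b=0$, $\tilde a=0$ and $\sigma=S^{1/2}$, where
$$
S(x,\theta)=I_2+\varphi(x)\Pi(\theta),\qquad
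\Pi(\theta)=\begin{pmatrix}\cos10\theta&\sin10\theta\\ \sin10\theta&-\cos10\theta\end{pmatrix}.
$$
Here $\varphi$ is smooth with compact support, $|\varphi|\le3/4$, and $\varphi(x)=x$ on $[0,1/2]$. The covariate will stay in $[0,1/2]$ and will have $|\tilde b|\le1$. For $x\in[0,1/2]$,
$$
\det S=1-x^2,\qquad S^{-1}=\frac{I_2-x\Pi(\theta)}{1-x^2},\qquad
K(x,\theta)=\frac{x^2\{1-\cos10(\theta-\theta^*)\}}{1-x^2}.\tag{3.2}
$$
Since $1-\cos z\ge z^2/3$ for $|z|\le1$, we have, for every $\theta^*$,
$$
\chi_0\ge24\int_0^1X_t^2\,dt.\tag{3.3}
$$
Let $P^n_\theta$ denote the law of the data at stage $n$, and put $\gamma=p\wedge1$.

**Lemma 3.3.** *Suppose that $\lambda=\Lambda(k,y)\ge4/\gamma$ and $0<\rho\le e^{-2}\lambda^{-p/4}$. There are an integer $n\ge\gamma\lambda/4$, a family and an event $\mathfrak A$ such that, for all $\theta,\theta'\in\Theta$:*

*(i) $P_\theta[\mathfrak A]=\rho$;*

*(ii) $N\le k$ and $\chi\ge y$ on $\mathfrak A$, while $N=0$ and $\chi=1$ on $\mathfrak A^c$;*

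*(iii) $\int dP^n_\theta\wedge dP^n_{\theta'}\ge\rho/3$.*

*Proof. Case 1: $k\ge\log(e/y)$.* Let $n=\lfloor k/y\rfloor$. Then $n\ge k\ge1$ and $n\ge k/(2y)\ge\lambda/4$. Let $\mathfrak A\in\mathcal F_0$ have probability $\rho$. On $\mathfrak A^c$, set $X\equiv1/2$ and $J=0$. On $\mathfrak A$, set $X=\frac121_{[0,t_k)}$, and let $J$ have independent $N(0,I_2)$ jumps at $t_1,\dots,t_k$, independent of $w$. Then (i) holds, and (ii) follows from (3.3).

Given $\mathfrak A$, the increments of $Y$ are independent and centered Gaussian. Only the first $k$ of them have laws depending on $\theta$. Their covariance is $(1+n^{-1})S(x_n,\theta)$, where $x_n=1/(2n+2)$. By (3.2), the Kullback–Leibler divergence between the conditional laws under $\theta$ and $\theta'$ is at most $kx_n^2\le1/16$. Pinsker's inequality gives (iii).

*Case 2: $k<\log(e/y)$.* Let $n=2\lfloor\gamma\lambda/2\rfloor$, so that $\gamma\lambda/2\le n\le\gamma\lambda$. Set $J=0$, and
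$$
X_t=\sqrt y\,\big(\tfrac12-t\big)\qquad(0\le t\le\tfrac12).
$$
For $j\le n/2$, the variables $Z_j$ are independent with laws $N(0,I_2+x_j\Pi(\theta))$, where $x_j=n\int_{I_j}X_tdt$. Since $1/y\le\lambda\le2y^{-1}\log(e/y)$,
$$
v:=\sum_{j\le n/2}x_j^2\le\frac{ny}{24}\le\frac\gamma{12}\log(e\lambda).\tag{3.4}
$$

Identify $\mathbb R^2$ with $\mathbb C$. The quadratic form of $\Pi(\theta)$ is then $z\mapsto\mathrm{Re}(e^{-10\mathrm i\theta}z^2)$. Let $P^\circ$ be the law under which the $Z_j$, $j\le n/2$, are independent $N(0,(1-x_j^2)I_2)$. By (3.2), their density under $P_\theta$ with respect to $P^\circ$ is
$$
\prod_{j\le n/2}(1-x_j^2)^{1/2}\,\exp\big\{\mathrm{Re}(e^{-10\mathrm i\theta}\,\Xi)\big\},\qquad
\Xi=\sum_{j\le n/2}\frac{x_jZ_j^2}{2(1-x_j^2)}\in\mathbb C.\tag{3.5}
$$
Under $P^\circ$ the law of $\Xi$ is rotation invariant. Therefore $\pi_0=P_\theta[|\Xi|\le1]$ does not depend on $\theta$.

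Under $P^\circ$, the characteristic function of $\Xi$ at $t\in\mathbb R^2$ is $\prod_j(1+x_j^2|t|^2)^{-1/2}$. So $\Xi$ has the law of $\sqrt V\zeta'$, where $V=\sum_jx_j^2\zeta_j^2$, and $\zeta_j\sim N(0,1)$ and $\zeta'\sim N(0,I_2)$ are independent. By Jensen's inequality,
$$
P^\circ[|\Xi|\le1]=E\big[1-e^{-1/(2V)}\big]\ge E\Big[\frac1{1+2V}\Big]\ge\frac1{1+2v}\ge e^{-2v}.
$$
On $\{|\Xi|\le1\}$ the density (3.5) is at least $e^{-v-1}$. With (3.4), this gives
$$
\pi_0\ge e^{-1-3v}\ge e^{-2}\lambda^{-p/4}\ge\rho .
$$

Let $U$ be $\mathcal F_0$-measurable and uniform on $[0,1]$. Define
$$
\mathfrak A=\{|\Xi|\le1,\ U\le\rho/\pi_0\}\in\mathcal F_{1/2},\qquad
X_t=1_{\mathfrak A^c}\big(t-\tfrac12\big)\quad(\tfrac12\le t\le1).
$$
Then $X$ is continuous and adapted, and (i) holds. Moreover $\int_0^{1/2}X_t^2dt=y/24$, and $\int_{1/2}^1X_t^2dt=1/24$ on $\mathfrak A^c$. Thus (3.3) gives (ii).

On $\mathfrak A$ the path of $X$ is fixed, and the increments of $Y$ after time $1/2$ are those of $w$. So the likelihood ratio of the data restricted to $\mathfrak A$ is the ratio of the densities (3.5). It is at least $e^{-1}$, because $|\Xi|\le1$ and $|e^{-10\mathrm i\theta}-e^{-10\mathrm i\theta'}|\le1$. This proves (iii). ∎

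*Proof of Theorem 3.1.* Since $\Psi\ge1$, the function $\Lambda$ tends to infinity along every minimizing sequence in (3.1). We can therefore choose $(k_i,y_i)$, $i\ge1$, such that $\lambda_i=\Lambda(k_i,y_i)\ge4/\gamma$ and
$$
\Psi(k_i,y_i)\le4^{-i}\lambda_i^{p/2},\qquad
\rho_i:=4^i\lambda_i^{-p/2}\le e^{-2}\lambda_i^{-p/4}.
$$
Lemma 3.3 supplies a family and a sample size $n_i$ for each $i$, and $n_i\to\infty$. At time $0$, select the $i$-th family with probability $2^{-i}$. This defines one family, not depending on $n$, which satisfies [G1] and [G2]. It has no jumps if all $k_i$ are zero. By the monotonicity of $\Psi$,
$$
E_\theta[\Psi(N,\chi)]\le\Psi(0,1)+\sum_i2^{-i}\rho_i\Psi(k_i,y_i)\le\Psi(0,1)+1 .
$$

Let $\theta\ne\theta'$. Any estimate is at distance at least $|\theta-\theta'|/2$ from one of these two values. Hence
$$
\sum_{\vartheta\in\{\theta,\theta'\}}E_\vartheta\big[|\sqrt{n_i}(\hat\theta_{n_i}-\vartheta)|^p\big]
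\ge n_i^{p/2}\Big(\frac{|\theta-\theta'|}2\Big)^p\frac{2^{-i}\rho_i}3
\ge c\,|\theta-\theta'|^p\,2^i .
$$
So the upper limit in (b) cannot be finite at two distinct points. ∎

### 3.3 The filter without an anchor

If $\chi_0$ is bounded away from zero and [G1] and [G2] hold, Theorem 2.2 needs only $E[N^{p/2}]<\infty$. The QMLE of [8] needs at least twice as many moments. We consider the version in Remark 3.2 of [8], with the cap $1_{\{|Y_{t_j}-Y_{t_{j-1}}|<n^{-1/4}\}}$, for the model
$$
Y=\sqrt\theta\,w+J,\qquad\Theta=(1,3),\qquad\theta^*=2 .
$$
Here the QMLE $\hat\theta^M_n$ is the projection onto $[1,3]$ of the average of $Z_j^21_{\{|Z_j|<n^{1/4}\}}$ over the indices left after deleting the $O(n^\delta)$ largest $|Z_j|$, where $\delta<1/2$.

**Proposition 3.4.** *For every $p>0$ there is a jump process $J$, independent of $w$, such that $E[N^q]<\infty$ for all $q<p$ and*
$$
\limsup_{n\to\infty}E\big[|\sqrt n(\hat\theta^M_n-\theta^*)|^p\big]=\infty .
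$$
*In the same model, all moments of $\check u_n$ of order less than $2p$ converge.*

*Proof.* Let $n_i=2^i$, $i\ge12$. With probability $c\,i\,n_i^{-p/2}$, where $c$ is a normalizing constant, let $J$ jump by $\frac12n_i^{-1/4}$ at each of the times $j/n_i$, $1\le j\le\lceil64\sqrt{n_i}\rceil$. Then $E[N^q]\le C\sum_ii\,n_i^{(q-p)/2}<\infty$ for $q<p$.

Condition on the $i$-th choice and take $n=n_i$. With probability tending to one, every increment containing a jump satisfies $\frac14n^{1/4}<|Z_j|<n^{1/4}$. The average is then at least
$$
\frac1n\big(64\sqrt n-O(n^\delta)\big)\frac{\sqrt n}{16}=4-o(1),
$$
so $\hat\theta^M_n=3$. The normalized $p$-th moment is thus at least $(c-o(1))\,i$. The last assertion follows from Theorem 2.2, since $\chi_0$ is a positive constant. ∎

## 4 Jump-diffusion covariates

### 4.1 Degeneracy of the key index and the minimax risk

The families of Section 3 were built to be extreme. We now show that (1.2) also fails in simple models with compound Poisson jumps. Let $\mathsf m=1$, $\Theta=(1,2)$, and
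$$
\sigma(x,\theta)^2=1+\theta g(x),
$$
where $g\ge0$ is smooth and bounded together with its derivatives. Both $\chi_0$ and $\Gamma$ then lie between positive constant multiples of
$$
G=\int_0^1g(X_t)^2dt .
$$

**[G3]** Conditions [G1](i), (ii) and [G2] hold, $X_0=x_0$ is deterministic, and $\tilde a\tilde a^\star\ge cI$. The pair $(J^X,J)$ is an $\mathbf F$-compound Poisson process with positive intensity.

Denote the jump times of the pair by $T_1<T_2<\cdots$, and the corresponding jumps of $X$ by $V_1,V_2,\dots$. Let $\mathcal S_k$ be the support of the law of $x_0+V_1+\dots+V_k$. We consider two situations.

**(A)** For some integer $\kappa\ge1$ and some $r_0>0$, we have $g\ge r_0$ on the $r_0$-neighborhood of $\mathcal S_0\cup\dots\cup\mathcal S_{\kappa-1}$, and $g$ vanishes near some point of $\mathcal S_\kappa$. Put $p_*=2\kappa$.

**(B)** $\mathsf d=1$, $g(x)=(1+e^{-x})^{-1}$, and $P[V_1<-z]\asymp e^{-\alpha z}$ for $z\ge1$, where $\alpha>0$. Put $p_*=2+\alpha$.

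Situation (A) holds with $\kappa=1$ whenever $g(x_0)>0$, $g$ vanishes on a nonempty open set, and the jumps are nondegenerate Gaussian. In (B), the volatility is analytic and depends on $\theta$ at every state. Both situations include jump-diffusions with $X=Y$.

**Theorem 4.1.** *Suppose [G3], and (A) or (B). Then $E[\chi_0^{-q}]<\infty$ for $q<p_*/2$, and*
$$
P[\chi_0\le\epsilon]\ge c\,\epsilon^{p_*/2}\qquad\text{for all small }\epsilon>0.\tag{4.1}
$$
*In particular, Condition [F3] of [8] fails. The $p$-th absolute moment of $\check u_n$ converges to that of $\Gamma^{-1/2}\zeta$, which is finite, if $p<p_*$. If $p\ge p_*$, the $p$-th absolute moment tends to infinity for every sequence converging in law to $\Gamma^{-1/2}\zeta$.*

**Remark 4.2.** In both situations $g(x_0)>0$. By (4.2) below, for any continuous Itô process with bounded coefficients started at $x_0$, the key index on any interval $[0,t]$, $t>0$, has inverse moments of all orders. So the model is non-degenerate before the first jump, in the sense of Section 5 of [8]. The failure of [F3] is caused by jumps that come early.

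For an exogenous covariate, the loss applies to all estimators.

**Theorem 4.3.** *Suppose [G3] and (A). Suppose also that $Y_0=0$, $b=0$, and that $(X,J)$ is independent of $w$ and does not depend on $\theta$. Then, as $n\to\infty$,*
$$
\inf_{\hat\theta_n}\sup_{\theta\in\Theta}E_\theta\big[|\hat\theta_n-\theta|^p\big]\asymp
\begin{cases}
n^{-p/2}&(0<p<p_*),\\
n^{-p_*/2}\log n&(p=p_*),\\
n^{-p_*/2}&(p>p_*).
\end{cases}
$$
*The anchor $\tilde\theta_n$ attains these orders. The lower bounds remain valid with (B) in place of (A).*

For $\kappa=1$ the minimax mean squared error is thus of order $n^{-1}\log n$, although $\check\theta_n$ is asymptotically mixed normal at rate $\sqrt n$.

### 4.2 Proof of Theorem 4.1

Let $W=\sup_t|\widetilde X_t-x_0|$. Since the coefficients are bounded, $W$ has all exponential moments. Let $\tau_r$ be the first time at which $|\widetilde X_t-x_0|=r$. For fixed $r>0$, the Burkholder–Davis–Gundy inequality gives
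$$
P[\tau_r\le t]\le C_Lt^L\qquad(0<t\le1,\ L>0).\tag{4.2}
$$

Let $\mathcal G$ be the $\sigma$-field generated by $(J^X,J)$. We claim that
$$
P[W<r\,|\,\mathcal G]\ge c_r>0.\tag{4.3}
$$
After any time $t$, the increments of an $\mathbf F$-Wiener process and of an $\mathbf F$-compound Poisson process are independent of each other and jointly independent of $\mathcal F_t$ ([7], Theorem II.6.3). So $\tilde w$ is a Wiener process for $(\mathcal F_t\vee\mathcal G)$. Put $h_t=r^2-|\widetilde X_t-x_0|^2$. Before $\tau_r$, the drift of $h_t^2$ is
$$
4|\tilde a_t^\star(\widetilde X_t-x_0)|^2-2h_t|\tilde a_t|^2-4h_t(\widetilde X_t-x_0)\cdot\tilde b_t\ \ge\ 4cr^2-Ch_t\ \ge\ -C'h_t^2 .
$$
Hence $e^{C't}h_t^2$, stopped at $\tau_r$, is a submartingale. It follows that $r^4\le e^{C'}r^4P[W<r|\mathcal G]$, which is (4.3).

*Situation (A).* Before $T_\kappa\wedge\tau_{r_0}$ we have $g(X_t)\ge r_0$. Therefore
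$$
G\ge r_0^2\,(T_\kappa\wedge\tau_{r_0}\wedge1).\tag{4.4}
$$
Since $P[T_\kappa\le t]\le Ct^\kappa$, (4.2) shows that $E[G^{-q}]<\infty$ for $q<\kappa$.

Next, choose $z\in\mathcal S_\kappa$ and $r>0$ such that $g=0$ on the ball of radius $2r$ about $z$. Consider the event on which $N=\kappa$, $T_\kappa\le\epsilon$, $|x_0+V_1+\dots+V_\kappa-z|<r$ and $W<r$. By (4.3) it has probability at least $c\epsilon^\kappa$, and on it $G\le C\epsilon$. This gives (4.1).

*Situation (B).* Here $g(x)^2\asymp e^{-2x^-}$, where $x^-=\max(-x,0)$. Put $T=T_1\wedge1$ and $\Sigma=\sum_{i\le N}V_i^-$. Then
$$
G\ge ce^{-2W}\{T+(1-T)e^{-2\Sigma}\}\ge ce^{-2W}\max\{T,e^{-2\Sigma}\}.
$$
Given $0<q<1+\alpha/2$, write $q=q_1+q_2$ with $0<q_1<1$ and $0<q_2<\alpha/2$. Then $G^{-q}\le Ce^{2qW}T^{-q_1}e^{2q_2\Sigma}$. Given $N=k\ge1$, the variable $T$ has density at most $k$ and is independent of the jump sizes. Thus
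$$
E\big[T^{-q_1}e^{2q_2\Sigma}\big]\le1+\sum_{k\ge1}P[N=k]\,\frac k{1-q_1}\big(E[e^{2q_2V_1^-}]\big)^k<\infty .
$$
The same holds for slightly larger $q_1$ and $q_2$, so Hölder's inequality gives $E[G^{-q}]<\infty$.

The event on which $N=1$, $T_1\le\epsilon$, $V_1<\frac12\log\epsilon$ and $W<1$ has probability at least $c\epsilon^{1+\alpha/2}$ by (4.3). On it $G\le C\epsilon$, which gives (4.1).

In both situations $N$ is Poisson. By Hölder's inequality, $E[\Lambda^{p/2}]<\infty$ for $p<p_*$, and Theorem 2.2 applies. For $p\ge p_*$, (4.1) gives $E[\Gamma^{-p/2}]=\infty$, and Fatou's lemma proves the last assertion. ∎

### 4.3 Proof of Theorem 4.3

*Lower bound.* Condition on $(X,J)$. The $Z_j$ are then independent Gaussian variables, with means free of $\theta$ and variances $1+\theta n\int_{I_j}g(X_t)dt$. The Kullback–Leibler divergence between $\theta$ and $\theta+v$ is at most $nGv^2/2$.

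Take $v=\frac12(1+nG)^{-1/2}$ and $\theta\in(1,3/2)$. By Pinsker's inequality, the conditional risks at $\theta$ and $\theta+v$ sum to at least $\frac34(v/2)^p$. Integrate over $\theta$, and then take expectations. With (4.1) we obtain, for some $t_0>0$,
$$
\int_\Theta E_\theta\big[|\hat\theta_n-\theta|^p\big]d\theta\ge cE\big[(1+nG)^{-p/2}\big]
\ge c\,n\int_0^{t_0}t^{p_*/2}(1+nt)^{-p/2-1}dt .
$$
The last expression has the order stated in each of the three cases.

*Upper bound.* Put $g_j=g(X_{t_{j-1}})$ and $G_n=\sum_jg_j^2$. In this model,
$$
\mathbb A_n(\theta)\asymp G_n|\theta-\theta^*|^2,\qquad |\partial_\theta a_j|+|\partial_\theta^2a_j|\le Cg_j .
$$
Given $(X,J)$, the variables $\varepsilon_j$ in the proof of Lemma 2.6 are independent, centered and bounded. Therefore
$$
\sup_\theta|\partial_\theta\mathbb M_n|\le|\partial_\theta\mathbb M_n(\theta^*)|+\int_\Theta|\partial_\theta^2\mathbb M_n|\,d\theta\le\xi\sqrt{G_n},
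$$
where $E[\xi^s|X,J]\le C_s$ for every $s$. Thus $|\mathbb M_n|\le C\xi\sqrt{\mathbb A_n}$, and (2.6) gives $\mathbb A_n(\tilde\theta_n)\le C(\xi^2+N+D_n)$. By Lemma 2.3 with $B=B_0$, and since $|\tilde\theta_n-\theta^*|\le1$,
$$
(1+nG)\,|\tilde\theta_n-\theta^*|^2\le C(1+\xi^2+N+D_n).
$$
With (2.4), this yields
$$
E\big[|\tilde\theta_n-\theta^*|^p\big]\le CE\big[(1+N)^{p/2}(1+nG)^{-p/2}\big]+O(n^{-L}).
$$
By (4.4),
$$
(1+nG)^{-p/2}\le C(1+nT_\kappa)^{-p/2}1_{\{T_\kappa\le1\}}+Cn^{-p/2}(\tau_{r_0}\wedge1)^{-p/2}.
$$
The second term contributes $O(n^{-p/2})$, by (4.2) and the Cauchy–Schwarz inequality. For the first, $E[(1+N)^{p/2}|T_\kappa]\le C$, and $T_\kappa$ has density at most $Ct^{\kappa-1}$ on $[0,1]$. The risk is therefore at most
$$
Cn^{-p/2}+C\int_0^1t^{\kappa-1}(1+nt)^{-p/2}dt ,
$$
which has the stated order. All constants are uniform in $\theta^*$. ∎

## 5 Further topics and future work

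The endpoint $E[\Lambda^{p/2}]<\infty$ has been shown to be sufficient only under [G2]. Under [G1] alone, Theorem 3.1 still applies, but Theorem 2.2 asks for a slightly higher moment. The endpoint in that class is not settled here.

The family that forces the logarithm uses feedback from $Y$ to $X$ and a two-dimensional $Y$. The proof of Theorem 4.3 shows that the logarithm can be dropped from the risk bound for the anchor in the exogenous model treated there. It would be useful to characterize the models in which it can be dropped.

We have considered only a maximum likelihood type estimator. Whether a quasi-Bayesian estimator attains the same range of moments remains open.
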